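# A SHORT PROOF OF LIPSCHITZ STABILITY FOR STOCHASTIC PROGRAMS WITH STRONGLY CONVEX EXPECTED RECOURSE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Römisch and Schultz [*SIAM J. Optim.*, 6 (1996), pp. 531–547] proved a local Lipschitz estimate, in the Hausdorff distance, for the solution set of a stochastic program with complete recourse when its probability measure is perturbed in a subgradient distance. They assume convex quadratic first-stage costs, polyhedral constraints, a nonempty bounded solution set, and strong convexity of the expected recourse function near the image of that set. We give a short proof of their theorem that invokes no stability theorem and no error bound. One exchange of displacements between two minimizers yields both halves of the Hausdorff estimate and the solvability of the perturbed program. The same proof covers first-stage costs that are finite sums of convex functions of linear forms.

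**Key words.** complete recourse, solution sets, Lipschitz stability, exchange argument

**AMS subject classifications.** 90C15, 90C31

## 1. Introduction.

This note concerns the dependence on the probability measure $\mu$ of the set $\psi(\mu)$ of global minimizers of the two-stage program

$$P(\mu)\qquad \min\{g(x)+Q_\mu(Ax):\ x\in C\}, \tag{1.1}$$

with expected recourse function

$$Q_\mu(\zeta)=\int_{\mathbb R^s}Q(z-\zeta)\,\mu(\mathrm dz) \tag{1.2}$$

and second-stage value

$$Q(t)=\min\{q^Tp:\ Wp=t,\ p\ge 0\}. \tag{1.3}$$

Here $g:\mathbb R^m\to\mathbb R$ is convex, $C\subset\mathbb R^m$ is nonempty, closed, and convex, $A\in\mathbb R^{s\times m}$, $W\in\mathbb R^{s\times\bar m}$, and $q\in\mathbb R^{\bar m}$. We write $\mathcal M_1(\mathbb R^s)$ for the Borel probability measures on $\mathbb R^s$ with finite first moment.

The recourse term depends only on $Ax$, so $\psi(\mu)$ may contain many points even if $Q_\mu$ is strongly convex. Under a quadratic growth condition, Shapiro [17] bounded the distance from nearby perturbed solutions to $\psi(\mu)$. Römisch and Schultz [16, Theorem 2.4] obtained a two-sided bound for small perturbations when $g$ is convex quadratic, $C$ is polyhedral, $\psi(\mu)$ is nonempty and bounded, and $Q_\mu$ is strongly convex near $A(\psi(\mu))$. Our purpose is to reprove that result, with unchanged hypotheses, by elementary means (Theorem 2.3).

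The proof in [16] has three ingredients.

1. The perturbed program is shown to have solutions near $\psi(\mu)$. This rests on a comparison lemma for Clarke subdifferentials, stability theorems for convex programs [1], and Kummer's solvability theory for generalized equations [14].
2. The program is split into an outer minimization over $Ax$ and an inner quadratic program. The solution set of the inner program is Lipschitz continuous by a theorem of Klatte and Thiere [13].
3. Strong convexity and a mean value theorem control the change in $Ax$.

Lipschitz conditions for solution sets also play a central role in the later sensitivity analysis [6]. A composite representation of the solution mapping is used for regularized problems in the recent paper [18].

Compared to [16], we keep only the third ingredient, which follows the idea of [17]. The first two are replaced by one lemma of linear algebra, proved below by compactness. Given a solution $x$ of $P(\mu)$ and a minimizer $y$ of the localized perturbed program, the lemma supplies a vector $v$ of length $O(\|Ay-Ax\|)$ such that $x+v$ is a perturbed minimizer and $y-v$ is an unperturbed one. This gives the Hausdorff estimate and shows that the localization was inactive. The Lipschitz property that [16] takes from [13] comes out as a by-product (Proposition 3.2).

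The exchange device is known in other settings. Arguments of this kind occur in sensitivity analysis for network flows and monotropic programs [9], [7], and in proximity theorems for integer programs [3], [8], [10]. A recent statement of the exchange inequality and of its use for two optimal points is in [4, §2.3]. Lemma 2.1 is a sign-preserving form of Hoffman's bound [11], closely related to conformal decomposition [15]; compare [5, §3]. Our contribution is the resulting direct proof of the theorem of Römisch and Schultz.

## 2. Stability.

We work under the standing assumptions of [16]:

(A1) $W(\mathbb R^{\bar m}_+)=\mathbb R^s$,

(A2) $W^T\pi\le q$ for some $\pi\in\mathbb R^s$,

(A3) $\mu\in\mathcal M_1(\mathbb R^s)$.

By linear programming duality, (A1) and (A2) make $Q$ a maximum of finitely many linear functions (cf. [12]). Thus $Q_\nu$ is finite and convex, hence locally Lipschitz, for every $\nu\in\mathcal M_1(\mathbb R^s)$. Norms are Euclidean, and $d_H$ is the Hausdorff distance.

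For a nonempty closed convex set $U\subset\mathbb R^m$, the subgradient distance of [16] is

$$d(\mu,\nu;U)=\sup\{\|z^*\|:\ z^*\in\partial(Q_\nu-Q_\mu)(Ax),\ x\in U\},$$

where $\partial$ is the Clarke subdifferential. Lebourg's mean value theorem [2, Theorem 2.3.7] states that a locally Lipschitz function $h$ on $\mathbb R^s$ satisfies $h(\zeta)-h(\zeta')=\langle z^*,\zeta-\zeta'\rangle$ for some Clarke subgradient $z^*$ of $h$ at a point of the segment $[\zeta,\zeta']$. As $A(U)$ is convex, it gives

$$(Q_\nu-Q_\mu)(Ax)-(Q_\nu-Q_\mu)(Ay)\le d(\mu,\nu;U)\,\|Ax-Ay\|\qquad(x,y\in U). \tag{2.1}$$

No other property of the subgradient distance will be used.

**LEMMA 2.1.** *Let $b_1,\dots,b_k\in\mathbb R^m$. There is a constant $\gamma>0$, depending only on $A$ and the $b_i$, such that for every $u\in\mathbb R^m$ some $v\in\mathbb R^m$ satisfies $\|v\|\le\gamma\|Au\|$ and*

$$Av=Au,\qquad b_i^Tv=\theta_i\,b_i^Tu\ \text{ with }\ \theta_i\in[0,1]\quad(i=1,\dots,k). \tag{2.2}$$

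*Proof.* By enlarging the list, we may assume that the coordinate vectors are among the $b_i$. For $v\in\mathbb R^m$ put

$$K(v)=\{w\in\mathbb R^m:\ b_i^Tw\text{ is a nonnegative multiple of }b_i^Tv\text{ for each }i\}.$$

This is a closed cone containing $v$. It depends only on the signs ($+$, $-$, or $0$) of the numbers $b_i^Tv$, so only finitely many such cones occur. If one of them meets $\ker A$ only at $0$, then $\|Aw\|$ is bounded away from zero on its unit vectors, by compactness. Hence there is a single $\gamma>0$ such that

$$\|v\|\le\gamma\|Av\|\quad\text{whenever}\quad K(v)\cap\ker A=\{0\}. \tag{2.3}$$

Given $u$, the vectors satisfying (2.2) form a closed set containing $u$. Let $v$ be an element of least norm, and let $w\in K(v)\cap\ker A$. For small $\varepsilon>0$, passing from $v$ to $v-\varepsilon w$ preserves $Av$ and multiplies each $b_i^Tv$ by a factor in $[0,1]$. Therefore $v-\varepsilon w$ also satisfies (2.2). No coordinate has grown in absolute value, and the $j$th has strictly shrunk if $w_j\ne0$. Minimality forces $w=0$, so (2.3) gives $\|v\|\le\gamma\|Av\|=\gamma\|Au\|$. □

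If $g$ is convex quadratic and $C$ is a polyhedron, we can write

$$g(x)=\sum_{i=1}^k g_i(b_i^Tx),\qquad C=\{x:\ b_i^Tx\in I_i,\ i=1,\dots,k\}, \tag{2.4}$$

with convex functions $g_i:\mathbb R\to\mathbb R$ and closed intervals $I_i$, where $g_i=0$ and $I_i=\mathbb R$ are allowed. Indeed, for $g(x)=\|Rx\|^2+c^Tx+c_0$ and $C=\{x:Dx\le e\}$, take as the $b_i$ the rows of $R$, the coordinate vectors, and the rows of $D$.

**LEMMA 2.2.** *Let $g$ and $C$ have the form* (2.4), *and take $\gamma$ from Lemma* 2.1. *For all $x,y\in C$ there is a vector $v$ with $Av=Ay-Ax$ and $\|v\|\le\gamma\|Ay-Ax\|$ such that*

$$x+v\in C,\qquad y-v\in C,\qquad g(x+v)+g(y-v)\le g(x)+g(y). \tag{2.5}$$

*Proof.* Apply Lemma 2.1 to $u=y-x$. Then

$$b_i^T(x+v)=(1-\theta_i)\,b_i^Tx+\theta_i\,b_i^Ty,\qquad b_i^T(y-v)=\theta_i\,b_i^Tx+(1-\theta_i)\,b_i^Ty.$$

Both numbers lie in $I_i$. Adding the two convexity inequalities for $g_i$ and summing over $i$ gives the inequality in (2.5). □

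The following is Theorem 2.4 of [16]. As there, $Q_\mu$ is called strongly convex on a convex set $V$, with modulus $\kappa>0$, if

$$Q_\mu((1-\lambda)\zeta+\lambda\zeta')\le(1-\lambda)Q_\mu(\zeta)+\lambda Q_\mu(\zeta')-\kappa\lambda(1-\lambda)\|\zeta-\zeta'\|^2$$

for $\zeta,\zeta'\in V$ and $\lambda\in[0,1]$.

**THEOREM 2.3.** *Let* (A1)–(A3) *hold, with $g$ convex quadratic, $C$ a convex polyhedron, and $\psi(\mu)$ nonempty and bounded. Let $Q_\mu$ be strongly convex, with modulus $\kappa$, on an open convex set $V\supset A(\psi(\mu))$. Let $U_o\supset\psi(\mu)$ be a bounded open convex set whose closure $U$ satisfies $A(U)\subset V$. Then there are $L,\delta>0$ such that every $\nu\in\mathcal M_1(\mathbb R^s)$ with $d(\mu,\nu;U)<\delta$ satisfies $\emptyset\ne\psi(\nu)\subset U_o$ and*

$$d_H(\psi(\mu),\psi(\nu))\le L\,d(\mu,\nu;U).$$

*Proof.* Since $\psi(\mu)$ is compact, there is an $r>0$ such that $U_o$ contains every point at distance less than $r$ from $\psi(\mu)$. With $\gamma$ as in Lemma 2.2, set

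$$L=\gamma/\kappa,\qquad\delta=r/L.$$

Suppose that $d:=d(\mu,\nu;U)<\delta$. Denote the objectives of $P(\mu)$ and $P(\nu)$ by $G_\mu$ and $G_\nu$. Let $Y$ be the set of minimizers of $G_\nu$ on $C\cap U$, which is nonempty by compactness. Fix arbitrary points $x\in\psi(\mu)$ and $y\in Y$.

*Step 1: $Ay$ is close to $Ax$.* For $0<\lambda<1$, the optimality of $x$ and strong convexity give

$$0\le\frac{G_\mu((1-\lambda)x+\lambda y)-G_\mu(x)}{\lambda}\le G_\mu(y)-G_\mu(x)-\kappa(1-\lambda)\|Ay-Ax\|^2.$$

Let $\lambda\downarrow0$, and then use $G_\nu(y)\le G_\nu(x)$ and (2.1):

$$\kappa\|Ay-Ax\|^2\le G_\mu(y)-G_\mu(x)\le(Q_\nu-Q_\mu)(Ax)-(Q_\nu-Q_\mu)(Ay)\le d\,\|Ay-Ax\|.$$

Thus $\|Ay-Ax\|\le d/\kappa$.

*Step 2: the exchange.* Take $v$ from Lemma 2.2. Then $\|v\|\le Ld<r$, so $x+v\in C\cap U$; also $y-v\in C$. Because $A(x+v)=Ay$ and $A(y-v)=Ax$, the recourse terms cancel in

$$[G_\nu(x+v)-G_\nu(y)]+[G_\mu(y-v)-G_\mu(x)]=g(x+v)+g(y-v)-g(x)-g(y)\le0.$$

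Both brackets are nonnegative, by the optimality of $y$ and of $x$, so both vanish. This means that $x+v\in Y$ and $y-v\in\psi(\mu)$. Since $x$ and $y$ were arbitrary,

$$d_H(\psi(\mu),Y)\le Ld<r. \tag{2.6}$$

*Step 3: $Y=\psi(\nu)$.* By (2.6), $Y\subset U_o$. The points of $Y$ are therefore local, and by convexity global, minimizers of $G_\nu$ on $C$. Hence $Y=\psi(\nu)\cap U=\psi(\nu)\cap U_o$. This set is nonempty and both closed and open relative to the convex set $\psi(\nu)$, so it equals $\psi(\nu)$. Now (2.6) is the required estimate. □

*Remark* 2.4. The constant $L=\gamma/\kappa$ depends only on $\kappa$, $A$, the quadratic part of $g$, and the constraint matrix $D$. The linear part of $g$ and the right-hand side $e$ do not enter $\gamma$.

## 3. Applications to separable costs.

The statements of this section are not needed for Theorem 2.3. They record what the same argument gives for general data of the form (2.4), which include all finite separable convex costs on polyhedra.

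**PROPOSITION 3.1.** *In Theorem* 2.3, *replace the hypothesis on $g$ and $C$ by* (2.4) *and keep all other hypotheses. Then the conclusion holds with $L=\gamma/\kappa$, where $\gamma$ depends only on $A$ and $b_1,\dots,b_k$.*

*Proof.* Apart from the convexity of $g$ and the closedness and convexity of $C$, the proof of Theorem 2.3 uses these data only through Lemma 2.2. □

In [16, Remark 2.8] it is observed that the original proof works whenever the mapping

$$\bar X(\zeta)=\operatorname{argmin}\{g(x):\ Ax=\zeta,\ x\in C\}$$

is Lipschitz continuous. Lemma 2.2 establishes this property as well. For convex quadratic $g$ it is the result quoted in [16] from [13]; related bounds for monotropic programs are in [7].

**PROPOSITION 3.2.** *If $g$ and $C$ have the form* (2.4), *then $d_H(\bar X(\zeta),\bar X(\zeta'))\le\gamma\|\zeta-\zeta'\|$ whenever both sets are nonempty.*

*Proof.* For $x\in\bar X(\zeta)$ and $y\in\bar X(\zeta')$, take $v$ from Lemma 2.2. The point $x+v$ is feasible for $\zeta'$, and $y-v$ is feasible for $\zeta$. Thus $g(x+v)\ge g(y)$ and $g(y-v)\ge g(x)$, and (2.5) forces equality in both. Hence $x+v\in\bar X(\zeta')$ and $y-v\in\bar X(\zeta)$, with $\|v\|\le\gamma\|\zeta-\zeta'\|$. □

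*Remark* 3.3. Some restriction on the data is necessary. By [16, Example 2.9], the estimate of Theorem 2.3 can fail for $g=0$ and $C=\{x\in\mathbb R^2:x_2^2\le x_1\}$.
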